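# Scale-sensitive Dimensions, Change of Density, and the Label Complexity of Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fat-shattering dimension decides whether a class of real-valued functions can be learned from random examples. We show that, when the class is convex and the learner may choose which examples are labeled, it also gives the number of labels. For the absolute loss and arbitrary labels, $O(d/\eta^2)$ labels suffice to reach loss $(1+\eta)\mathrm{OPT}+\epsilon$, where $d$ is the dimension at a scale proportional to $\epsilon$. The bound has no logarithmic factor and does not depend on the range of the functions or of the labels. For fixed $\eta$ it is optimal for every convex class, up to constant factors in size and scale, even against adaptive learners. For linear classes it gives the optimal bound $\Theta(d/\eta^2)$ for active $\ell_1$ regression. The main tool is a uniform law of large numbers in which one change of density serves all integrable envelopes at once. Its proof replaces covering numbers by a volume inequality and an integration by parts.

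**Keywords:** Fat-shattering dimension, uniform laws of large numbers, active regression, agnostic learning.

## 1 Introduction

In many regression problems the inputs are plentiful and the labels are expensive. The learner sees a large pool of inputs, pays for a few labels, and must fit the whole pool almost as well as the best model in a given class. We ask which property of the class determines the price.

For learning from random examples, the basic result is due to Alon, Ben-David, Cesa-Bianchi and Haussler [2]. They proved that uniform convergence is characterized by the $P_\gamma$-dimension, or fat-shattering dimension, of Kearns and Schapire [13]. They also argued that the effective complexity of a class is its dimension at a scale proportional to the desired accuracy. Bartlett, Long and Williamson [4] showed that the same dimension characterizes agnostic learnability under the absolute loss. The best scale and rate for uniform convergence were found recently [1, 3]. For $[0,1]$-valued functions, however, the number of random examples needed for accuracy $\epsilon$ may be as small as the dimension or as large as $1/\epsilon^2$ times the dimension. For unbounded functions it may be infinite.

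Part of this cost comes from having no say in the sample. Suppose that a geologist must map a contaminant over a known list of sites, each assay being costly. If a few unusual sites can carry very large values, random assays will tend to miss them. She can do better by using her class of models to choose the sites. Her choice must still be safe if the models are wrong, and she does not know where they are wrong.

Let $m(\eta,\epsilon)$ be the number of chosen labels needed to guarantee expected absolute loss at most $(1+\eta)\mathrm{OPT}+\epsilon$, where OPT is the least loss in the class. Let $d(\gamma)$ be the $P_\gamma$-dimension. We prove that every convex class satisfies
$$
c\,\frac{d(3\epsilon/\eta)}{\eta^2}\;\le\; m(\eta,\epsilon)\;\le\; C\,\frac{d(c\epsilon)}{\eta^2}\qquad(0<\eta\le1,\ \epsilon>0), \tag{1}
$$
with absolute constants $c,C>0$. In particular, the number of labels needed for loss $2\,\mathrm{OPT}+\epsilon$ is the dimension at scale $\epsilon$, up to constant factors in size and scale. Our learner chooses all its queries in advance, while the lower bound allows adaptive queries. For bounded convex classes we also determine the joint dependence on $\eta$ and $\epsilon$ up to logarithmic factors, and up to constants when $d(\gamma)=\Theta(\gamma^{-p})$ with $0<p<2$.

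The closest earlier results concern linear classes of dimension $d$. Chen and Price [8] obtained the optimal bound $O(d/\eta)$ for the square loss. For the absolute loss, the best bound we know of is $O(d\log(d/\eta)/\eta^2)$, due to Chen and Dereziński [7] and to Parulekar, Parulekar and Price [19]. The latter also proved a lower bound of $\Omega(d/\eta^2)$, and (1) closes this gap. Other norms and constrained linear models are treated in [18, 10]. Reis and Rothvoss [20] recently proved that $\ell_1$ sparsifiers of size $O(d/\eta^2)$ exist, but sparsifying a regression problem by their theorem requires knowing all the labels. Convexity cannot be dropped from (1): for binary classes, the benefit of choosing labels depends on a different parameter, the star number [11].

As in [2], the learning result rests on a uniform law of large numbers. The functions whose means we must estimate are bounded by the residuals of a preliminary fit. These residuals are unknown when the queries are chosen, and they may be concentrated anywhere. We show that one sampling density works for all of them. For linear spaces this role is usually played by Lewis's density [15].

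## 2 A uniform law with an unknown envelope

Let $\mathcal F$ be a class of real-valued functions on a set $X$. It *$P_\gamma$-shatters* a finite set $S\subseteq X$ if there is a witness $s:S\to\mathbb R$ such that, for every $\sigma\in\{\pm1\}^S$, some $f\in\mathcal F$ satisfies $\sigma_x(f(x)-s(x))\ge\gamma$ for all $x\in S$. We write $d_{\mathcal F}(\gamma)$ for the supremum of the sizes of such sets. Subsets of $\mathbb R^n$ are regarded as classes on $n$ points. A class $\mathcal G$ is *symmetric* if $\mathcal G=-\mathcal G$. All classes are nonempty, and $c,C$ denote positive absolute constants whose values may change.

**Lemma 2.1** *If a convex class $P_\gamma$-shatters $S$ with witness $s$, then its restriction to $S$ contains the box $s+[-\gamma,\gamma]^S$.*

**Proof.** Otherwise there are a point $z$ of the box and a vector $a$ such that $\langle a,f-z\rangle<0$ for each of the $2^{|S|}$ shattering functions. The function realizing the signs of $a$ violates this. □

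Let $P$ be a distribution with full support on a finite set $Y$. For a measure $\nu$ on $Y$, we write $\nu(u)$ for the integral of $u$ and $|\nu|$ for the total mass. A *density* is a function $q\ge0$ with $P(q)=1$. Given a positive density $q$, draw $x_1,\dots,x_n$ independently from $qP$ and set
$$
\nu_n=\frac1n\sum_{i=1}^n\frac{\delta_{x_i}}{q(x_i)},
$$
so that $\mathbf E\,\nu_n=P$.

A family $\varphi=(\varphi_x)_{x\in Y}$ of functions on $\mathbb R$ is *admissible with envelope* $r:Y\to[0,\infty)$ if each $\varphi_x$ is monotone and 1-Lipschitz, with $\varphi_x(0)=0$ and $|\varphi_x|\le r(x)$. We write $\varphi(u)$ for the function $x\mapsto\varphi_x(u(x))$. Our main theorem is the following.

**Theorem 2.1** *Let $\mathcal G$ be a symmetric convex class on $Y$ with $d_{\mathcal G}(\gamma)\le d$, where $d$ is a positive integer. For every $n\ge1$ and $0<\eta\le1$ there is a density $q\ge1/2$ such that, for every admissible $\varphi$ with any envelope $r$,*
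$$
\mathbf E\sup_{u\in\mathcal G}\Big[\,\big|(P-\nu_n)(\varphi(u))\big|-\eta\,(P+\nu_n)(|u|)\Big]\le C\gamma+\frac{Cd}{\eta n}\,P(r).
$$

The density does not depend on $\varphi$ or $r$, and only the mean of $r$ enters the bound. Some envelope is necessary, as the next example shows.

**Example 2.1** Let $P$ be uniform on $d$ points and let $\mathcal G$ consist of all real functions on them. Whatever the density, an independent sample of size $o(d\ln d)$ misses a point with probability tending to one. If $\varphi_x(t)=t$ and $\eta<1$, the functions supported on that point make the supremum infinite.

For the same reason, $O(d)$ independent draws cannot provide a preliminary fit. For that purpose we use a dependent sample with a cruder guarantee. For linear spaces, such a sample can also be obtained from [20].

**Theorem 2.2** *Under the assumptions of Theorem 2.1, there is a random measure $\nu$ with at most $Cd$ atoms such that $\mathbf E\,\nu\le CP$ and, in every outcome,*
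$$
P(|u|)\le\nu(|u|)+C\gamma\qquad\text{for all }u\in\mathcal G .
$$

## 3 Proofs of the sampling theorems

We first turn the dimension bound into an inequality between volumes. From it we build a random vector that is close to uniform on a cube, but whose density changes slowly in the directions of the class. Integration by parts against this density gives a contraction inequality, and a fixed point argument then produces $q$. Theorem 2.2 is proved at the end of the section.

Sauer's lemma [23] says that a family of more than $\sum_{i\le k}\binom mi$ vectors in $\{\pm1\}^m$ realizes all patterns on some $k+1$ coordinates. Since $\sum_{i\le m/8}\binom mi<(3/2)^m$, it has the following consequence for $K\subseteq\mathbb R^m$, $z\in\mathbb R^m$ and $s>0$:
$$
\#\{\sigma\in\{\pm1\}^m: z+s\sigma\in K\}\ge(3/2)^m\quad\Longrightarrow\quad d_K(s)>m/8. \tag{2}
$$

Let $Q=[-\frac12,\frac12]^n$. For a convex body $A\subseteq\mathbb R^n$, let $A_S$ be its projection on the coordinates in $S$. Put $U_j=\sum_{|S|=j}\mathrm{vol}_j(A_S)$, with $U_0=1$. Adding the edges of the cube one at a time gives the standard formula
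$$
\mathrm{vol}(Q+tA)=\sum_{j=0}^nU_jt^j. \tag{3}
$$
Coordinate projections and shattering were related through counts of lattice cells in [22]. We need a comparison of consecutive coefficients, which does not involve the size of $A$.

**Lemma 3.1** *If $d_A(s)\le d$ and $d\ge1$, then $jU_j\le6sn\,U_{j-1}$ for $8d\le j\le n$.*

**Proof.** Let $|S|=j$ and $K=A_S$. As a function of $z$, the count in (2) has integral $2^j\mathrm{vol}(K)$. It vanishes outside $K+[-s,s]^S$ and is everywhere less than $(3/2)^j$. Hence
$$
\mathrm{vol}(K+2sQ_S)^{1/j}\ge\tfrac43\,\mathrm{vol}(K)^{1/j}.
$$
By the Brunn–Minkowski inequality, $t\mapsto\mathrm{vol}(K+tQ_S)^{1/j}$ is concave. By (3), its derivative at zero is $\frac1j\mathrm{vol}(K)^{1/j-1}\sum_{i\in S}\mathrm{vol}(A_{S\setminus\{i\}})$. Therefore
$$
j\,\mathrm{vol}(A_S)\le6s\sum_{i\in S}\mathrm{vol}(A_{S\setminus\{i\}}).
$$
Sum over $S$, noting that each set of size $j-1$ occurs at most $n$ times. □

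The distribution in the next lemma is a relative of the one underlying the Wills functional [24]. Sampling weights were derived from log-concave measures in [12].

**Lemma 3.2** *Let $N$ be a strictly convex norm on $\mathbb R^n$ whose unit ball $A$ satisfies $d_A(1/(12n))\le d$, where $d$ is a positive integer. For $\xi\in\mathbb R^n$, let $a$ be the point of $Q$ nearest to $\xi$ in this norm, and put*
$$
v=\xi-a,\qquad\psi(\xi)=N(v),\qquad S=\{i:|a_i|=1/2\}.
$$
*Let $\xi$ be random with density proportional to $e^{-\psi}$. Then:*

1. *given $S$, $a_S$ and $v$, the coordinates $a_i$, $i\notin S$, are independent and uniform on $(-\frac12,\frac12)$;*
2. *$\mathbf E\,N(v)=\mathbf E|S|\le10d$.*

**Proof.** Fix a relatively open face $D$ of $Q$, that is, fix $S$ and $a_S$. The cone $T$ of directions pointing into $Q$ is the same at all points of $D$. By convexity, $a\in D$ is nearest to $a+v$ exactly when $N(v-w)\ge N(v)$ for all $w\in T$. This condition does not involve $a$ and is invariant under positive scaling of $v$.

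Since $T$ contains all vectors vanishing on $S$, such a $v$ is the unique shortest vector with its coordinates on $S$. So $v$ is a positively homogeneous function of $v_S=\xi_S-a_S$. Consider the set of $\xi$ whose nearest point lies in $D$, and slice it by fixing $\xi_S$. Each nonempty slice is a translate $D+v$, on which $\psi$ is constant. Fubini's theorem gives part 1.

The same slicing shows that the integral of $e^{-t\psi}$ over this set is a constant times $t^{-|S|}$. On the other hand, (3) gives
$$
\int e^{-t\psi}=\int_0^\infty te^{-th}\,\mathrm{vol}(Q+hA)\,dh=\sum_jj!\,U_j\,t^{-j}.
$$
Comparing powers of $t$ shows that $\Pr\{|S|=j\}$ is proportional to $j!\,U_j$. Differentiating at $t=1$ gives $\mathbf E\,N(v)=\mathbf E|S|$. By Lemma 3.1, $j!\,U_j\le\frac12(j-1)!\,U_{j-1}$ for $j\ge8d$. Thus $\mathbf E|S|\le8d+\sum_{i\ge1}i2^{-i}\le10d$. □

We now prove the central lemma. It is a contraction inequality in the sense of [14], with an offset term as in [16]. The smoothing of the maximum follows [6].

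**Lemma 3.3** *Let $H\subseteq\mathbb R^n$ be symmetric and convex with $d_H(\gamma)\le d$, where $d$ is a positive integer, and let $0<\eta\le1$. There are weights $\tau_i\ge0$ with $\sum_i\tau_i\le160d/\eta$ such that, for every admissible $\varphi$ with envelope $r$,*
$$
\mathbf E\sup_{u\in H}\big[\langle\sigma,\varphi(u)\rangle-\eta\|u\|_1\big]\le16\gamma n+\sum_i\tau_ir_i, \tag{4}
$$
*where $\sigma$ is uniform on $\{\pm1\}^n$.*

**Proof.** The set $H'=H+[-\gamma,\gamma]^n$ satisfies $d_{H'}(2\gamma)\le d$, and its gauge $\|\cdot\|_{H'}$ is a finite seminorm. Define the strictly convex norm
$$
N(v)=\eta\|v\|_1+\eta\|v\|_2+24\gamma n\|v\|_{H'}.
$$
Its unit ball lies in $H'/(24\gamma n)$, so Lemma 3.2 applies. Put $\tau_i=8(\mathbf E|v_i|+\Pr\{i\in S\})$. Then $\sum_i\tau_i\le8(10d/\eta+10d)\le160d/\eta$.

By the symmetry of $\sigma$, we may assume that every $\varphi_i$ is nondecreasing. It suffices to bound the supremum over a finite set $H_0\subseteq H$. For $\kappa>0$ let
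$$
\Phi(\xi)=\frac1\kappa\ln\sum_{u\in H_0}\exp\Big(\kappa\big[\langle\xi,\varphi(u)\rangle-\tfrac18N(u)\big]\Big).
$$
This function is convex, is $r_i$-Lipschitz in $\xi_i$, and is at least the maximum of the bracket. Give each $u\in H_0$ probability proportional to its term in the sum. Denote the resulting means of $\varphi(u)$, $u$ and $N(u)$ by $\bar\varphi(\xi)$, $\bar u(\xi)$ and $\bar N(\xi)$. The entropy of this distribution is at most $\ln|H_0|$, so
$$
\Phi(\xi)\le\langle\xi,\bar\varphi(\xi)\rangle-\tfrac18\bar N(\xi)+\kappa^{-1}\ln|H_0|. \tag{5}
$$
Both $\varphi_i(t)$ and $t-\varphi_i(t)$ are nondecreasing in $t$, so their covariance under any distribution is nonnegative. Hence
$$
0\le\partial_i\bar\varphi_i=\kappa\,\mathrm{Var}(\varphi_i(u_i))\le\kappa\,\mathrm{Cov}(u_i,\varphi_i(u_i))=\partial_i\bar u_i. \tag{6}
$$

Now let $\xi$ be the random vector of Lemma 3.2. For a smooth nondecreasing function $h$,
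$$
\int_{-1/2}^{1/2}t\,h(t)\,dt=\int_{-1/2}^{1/2}\Big(\frac18-\frac{t^2}2\Big)h'(t)\,dt\le\frac18\int_{-1/2}^{1/2}h'(t)\,dt.
$$
Together with part 1 of that lemma and (6), this gives
$$
\mathbf E\sum_{i\notin S}a_i\bar\varphi_i(\xi)\le\tfrac18\,\mathbf E\,\mathrm{div}\,\bar u(\xi).
$$
The function $e^{-\psi}$ is Lipschitz and decays exponentially, while $\bar u$ and its first derivatives are bounded. We may therefore integrate by parts. Since $\psi$ is 1-Lipschitz with respect to $N$,
$$
\mathbf E\,\mathrm{div}\,\bar u=\mathbf E\langle\nabla\psi,\bar u\rangle\le\mathbf E\,N(\bar u)\le\mathbf E\,\bar N. \tag{7}
$$
Substitute $\xi=a+v$ in the inner product in (5) and take expectations. The terms in $\bar N$ cancel, leaving
$$
\mathbf E\,\Phi(\xi)\le\sum_ir_i\big(\mathbf E|v_i|+\tfrac12\Pr\{i\in S\}\big)+\kappa^{-1}\ln|H_0|.
$$

Obtain $g$ from $a$ by replacing the coordinates in $S$ with fresh uniform variables. Then $g$ is uniform on $Q$ and $|g_i-\xi_i|\le|v_i|+\mathbf 1_{i\in S}$. If $\sigma$ is the sign vector of $g$, then $\mathbf E[g\mid\sigma]=\sigma/4$. Convexity and the Lipschitz property give
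$$
\mathbf E\,\Phi(\sigma/4)\le\mathbf E\,\Phi(g)\le\tfrac14\sum_i\tau_ir_i+\kappa^{-1}\ln|H_0|.
$$
Multiply by 4 and let $\kappa\to\infty$. Since $\frac12N(u)\le\eta\|u\|_1+12\gamma n$ on $H$, we obtain (4). □

**Proof of Theorem 2.1.** For a density $q\ge1/2$, put
$$
R(q,\varphi)=\mathbf E\sup_{u\in\mathcal G}\big[(P-\nu_n)(\varphi(u))-\eta(P+\nu_n)(|u|)\big].
$$
The supremum is nonnegative, as $u=0$ shows. Hence the left side in the theorem is at most $R(q,\varphi)+R(q,-\varphi)$.

By Jensen's inequality, we may replace $P$ with an independent copy of $\nu_n$. Exchanging the $i$th points of the two samples leaves the offset term unchanged. The usual symmetrization therefore yields
$$
R(q,\varphi)\le\frac2n\,\mathbf E\sup_{u\in\mathcal G}\sum_{i=1}^n\frac{\sigma_i\varphi_{x_i}(u(x_i))-\eta|u(x_i)|}{q(x_i)}.
$$
Fix the sample and let $H=\{(u(x_i)/q(x_i))_i:u\in\mathcal G\}$. As $q\ge1/2$, we have $d_H(2\gamma)\le d$. The functions $t\mapsto\varphi_{x_i}(q(x_i)t)/q(x_i)$ are admissible with envelope $r(x_i)/q(x_i)$. Apply Lemma 3.3, whose weights depend on the sample but not on $\varphi$ or $r$. The measure $\mathbf E\sum_i\tau_i\delta_{x_i}$ is at most $(160d/\eta)\,w'P$ for some density $w'$. Thus
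$$
R(q,\varphi)\le64\gamma+\frac{320d}{\eta n}\,P(rw'/q)\qquad\text{for all admissible }(\varphi,r). \tag{8}
$$

To each density $w$, assign the set of densities $w'$ satisfying (8) with $q=(1+w)/2$. This set is nonempty and convex. The assignment has a closed graph, because $R(q,\varphi)$ is a finite sum of suprema of continuous functions of $q$, and so is lower semicontinuous. Kakutani's fixed point theorem gives a $w$ for which we may take $w'=w$. Then $w'/q\le2$, and the theorem follows. □

We turn to Theorem 2.2. A *partial sign vector* has entries in $\{+1,-1,*\}$. A family of them *shatters* a set if it realizes every $\pm1$ pattern there. There is an absolute constant $c_0\in(0,1]$ such that the following holds for all large $m$.

(∗) *If at least one tenth of all $\sigma\in\{\pm1\}^m$ agree with some member of the family in at least $0.6m$ places, then the family shatters at least $c_0m$ points.*

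Indeed, a random set of $l=\lfloor m/10\rfloor$ coordinates lies inside a given set of at least $0.6m$ coordinates with probability at least $(5/9)^l$. So on some $l$ coordinates the family realizes at least $\frac1{10}(10/9)^l$ patterns without stars, and Sauer's lemma applies.

The next lemma is in the spirit of Elton's theorem [9].

**Lemma 3.4** *Let $m=C_1d$, where $C_1$ is a sufficiently large absolute integer. Every set $Z\subseteq Y$ of $m$ points has a subset $A$ with $|A|\ge c_0m$ such that*
$$
\sum_{x\in A}|u(x)|\le2\sum_{x\in Z\setminus A}|u(x)|+2\gamma m\qquad\text{for all }u\in\mathcal G.
$$

**Proof.** Call a nonzero $a\in\mathbb R^Z$ a *dependence* if $\langle a,u\rangle\le\gamma\|a\|_1$ for all $u\in\mathcal G$. Every set of $d+1$ points supports a dependence. To see this, note that the restriction of $\mathcal G$ to these points misses some orthant $\{u:\sigma_iu_i\ge\gamma\text{ for all }i\}$, and take a separating functional.

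Call a partial sign vector *free* if there is no dependence whose signs it matches on the whole support of that dependence. The free vectors shatter at most $d<c_0m$ points. By (∗), for nine tenths of all $\sigma$, no free vector agrees with $\sigma$ in $0.6m$ or more places.

For such a $\sigma$, maximize $\|z\|_1$ subject to
$$
0\le\sigma_iz_i\le1\ \text{ for all }i,\qquad\langle z,u\rangle\le\gamma\langle\sigma,z\rangle\ \text{ for all }u\in\mathcal G.
$$
The restriction of $\sigma$ to $\{i:|z_i|<1\}$ is free, since otherwise we could add a small multiple of a dependence to $z$. Hence $z_i=\sigma_i$ in more than $0.4m$ places.

Let $V$ be the symmetric set of all $z\in[-1,1]^Z$ with $\langle z,u\rangle\le\gamma m$ on $\mathcal G$. Associate with $z\in V$ the partial sign vector that is $+1$ where $z_i=1$ and $-1$ where $z_i\le0$. For large $m$, eight tenths of all $\sigma$ have a maximizer $z$ as above and also have at least $0.45m$ entries of each sign. One of $z,-z$ then has at least $0.2m$ entries equal to 1. Its partial sign vector agrees with $\sigma$ or $-\sigma$, respectively, in at least $0.65m$ places. This accounts for at least four tenths of all sign vectors. By (∗), the vectors associated with $V$ shatter a set $A$ with $|A|\ge c_0m$.

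Given $u\in\mathcal G$, choose $z,z'\in V$ realizing on $A$ the signs of $u$ and their opposites. Then $(z_i-z_i')u_i\ge|u_i|$ on $A$. Also $|z_i-z_i'|\le2$ everywhere and $\langle z-z',u\rangle\le2\gamma m$. The claim follows. □

Put $b=2/c_0$ and $\theta=1/(2b)$. For nonnegative measures on $Y$, write $\alpha\to\beta$ if
$$
|\beta|\le b|\alpha|\qquad\text{and}\qquad\alpha(|u|)\le\beta(|u|)+b\gamma|\alpha|\quad\text{for all }u\in\mathcal G.
$$
These pairs form a closed convex cone containing every pair $(\alpha,\alpha)$. By Lemma 3.4, every set of $m$ points carries such a pair with disjoint supports and $\alpha\ne0$.

**Lemma 3.5** *Let $k=\lceil12m/\theta^2\rceil$. For every measure $\mu$ and distribution $p$ on $Y$, there are nonnegative measures $\alpha,\rho,\beta$ such that $\mu=\alpha+\rho$, $\alpha\to\beta$, $\beta$ has at most $k$ atoms, and $p(\mathrm{supp}\,\rho)\le\theta$.*

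**Proof.** Call a pair of sets $(B,T)$ *blocked* if there are no $\alpha\ne0$ on $B$ and $\beta$ on $T$ with $\alpha\to\beta$. The sets of a blocked pair are disjoint, and the pair stays blocked when they shrink.

We claim that some $T$ with $|T|\le k$ satisfies $p(B)\le\theta$ whenever $(B,T)$ is blocked. This is a case of the net theorem for partial classes [5], and we include a proof. Suppose it fails, and draw $x_1,\dots,x_k$ independently from $p$. For each set $I$ of $2m$ indices, the pair $(\{x_i:i\in I\},\{x_i:i\notin I\})$ is blocked with probability at least $\theta^{2m}$, as we see by conditioning on its second member. So in some outcome the number of such $I$ is at least
$$
\binom k{2m}\theta^{2m}\ge\Big(\frac{k\theta}{2m}\Big)^{2m}>\Big(\frac{ek}m\Big)^m .
$$
Sauer's lemma gives $m$ indices all of whose splittings are blocked. The corresponding points are distinct, which contradicts Lemma 3.4.

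With this $T$, maximize $|\alpha|$ over the compact set of pairs $\alpha\to\beta$ with $\alpha\le\mu$ and $\beta$ supported on $T$. Put $\rho=\mu-\alpha$. The pair $(\mathrm{supp}\,\rho,T)$ is blocked, since otherwise $\alpha$ could be increased. □

**Proof of Theorem 2.2.** We first show that every measure $\mu$ has a measure $\nu$ with at most $4k$ atoms such that
$$
|\nu|\le2b|\mu|,\qquad\mu(|u|)\le\nu(|u|)+4b\gamma|\mu|\quad\text{for all }u\in\mathcal G. \tag{9}
$$
We use induction on the size of the support, the case $\mu=0$ being trivial. Apply Lemma 3.5 with $p=\mu/|\mu|$ to get $\alpha,\rho,\beta$. Then $|\rho|\le\theta|\mu|$, and $\rho$ has smaller support than $\mu$. Let $\nu'$ satisfy (9) for $\rho$, so that $|\nu'|\le|\mu|$.

Apply the lemma again to $\nu'$, with $p$ uniform on its support, to get $\alpha',\rho',\beta'$ (all zero if $\nu'=0$). Then $\rho'$ has at most $2k$ atoms. The measure $\nu=\beta+\beta'+\rho'$ has at most $4k$ atoms and mass at most $b|\mu|+b|\nu'|\le2b|\mu|$. The additive errors sum to $b\gamma(|\alpha|+4|\rho|+|\alpha'|)\le4b\gamma|\mu|$. This proves (9).

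Let $\mathcal N$ be the compact set of measures with at most $4k$ atoms and mass at most $4b$ that satisfy $P(|u|)\le\nu(|u|)+8b\gamma$ on $\mathcal G$. Given a density $w$, apply (9) to the measure $(1+w)P$ and the class $\mathcal G/(1+w)$, whose $P_\gamma$-dimension is at most $d$. Dividing the resulting measure by $1+w$ gives some $\nu\in\mathcal N$ with $\nu(w)\le4b$. By the minimax theorem, a single convex combination $\bar\nu$ of members of $\mathcal N$ satisfies $\bar\nu(w)\le4b$ for every density $w$. This means that $\bar\nu\le4bP$. □

## 4 Applications to Learning

A *pool* is a finite sequence $x_1,\dots,x_M\in X$, possibly with repetitions, with hidden labels $y_1,\dots,y_M\in\mathbb R$. Put
$$
L(f)=\frac1M\sum_{i=1}^M|f(x_i)-y_i|,\qquad\mathrm{OPT}=\inf_{f\in\mathcal F}L(f).
$$
A randomized learner sees the points, asks for at most $m$ labels, and outputs a prediction $\hat f$ for each index. Let $m_{\mathcal F}(\eta,\epsilon)$ be the least $m$ for which some learner guarantees
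$$
\mathbf E\,L(\hat f)\le(1+\eta)\,\mathrm{OPT}+\epsilon
$$
for every pool and every labeling. A learner is *proper* if $\hat f\in\mathcal F$, and *nonadaptive* if it chooses all queries before seeing any label.

**Theorem 4.1** *Let $\mathcal F$ be a convex class of real-valued functions, $0<\eta\le1$ and $\epsilon>0$.*

1. *$m_{\mathcal F}(\eta,\epsilon)\le C\,d_{\mathcal F}(c\epsilon)/\eta^2$, and a proper nonadaptive learner attains this bound. With $O(\ln(2/\delta))$ times as many labels, such a learner achieves $L(\hat f)\le(1+\eta)\mathrm{OPT}+\epsilon$ with probability at least $1-\delta$.*
2. *$m_{\mathcal F}(\eta,\epsilon)\ge d_{\mathcal F}(3\epsilon/\eta)/(128\eta^2)$. Moreover, $d_{\mathcal F}(3\epsilon)/8$ labels are needed even under the promise that $\mathrm{OPT}=0$.*

As $\eta$ tends to zero, the scales between $\epsilon$ and $\epsilon/\eta$ all matter. Define
$$
\Lambda(\eta,\epsilon)=\sup_{\eta\le\theta\le1}\frac{d_{\mathcal F}(\epsilon/\theta)}{\theta^2}.
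$$

**Theorem 4.2** *Let $\mathcal F$ be a convex class of $[0,1]$-valued functions, and let $0<\eta\le1$.*

1. *If $d_{\mathcal F}(\epsilon/\eta)\ge1$, then $c\,\Lambda(\eta,3\epsilon)\le m_{\mathcal F}(\eta,\epsilon)\le C\,\Lambda(\eta,c\epsilon)\ln^3(2/\epsilon)$.*
2. *If $d_{\mathcal F}(\gamma)=\Theta(\gamma^{-p})$ as $\gamma\to0$, where $0<p<2$, then $m_{\mathcal F}(\eta,\epsilon)=\Theta(\eta^{p-2}\epsilon^{-p})$ whenever $\epsilon/\eta$ is sufficiently small. The implied constants depend only on $\mathcal F$.*

We pass to a symmetric class by an averaging argument of the kind used by Rogers and Shephard [21].

**Lemma 4.1** *If $\mathcal F$ is convex, then $d_{\mathcal F-\mathcal F}(4\gamma)\le8\,d_{\mathcal F}(\gamma)$.*

**Proof.** Suppose that $\mathcal F-\mathcal F$ $P_{4\gamma}$-shatters $m$ points, and restrict to them. By Lemma 2.1 and symmetry, for each sign vector $\sigma$ there are $f_\sigma,g_\sigma\in\mathcal F$ with $f_\sigma-g_\sigma=4\gamma\sigma$. The convex hull $K$ of all these vectors has positive volume. Every $z$ in $\frac34K+\frac14g_\sigma\subseteq K$ satisfies $z+\gamma\sigma\in K$. So for uniform $z\in K$, the expected number of $\sigma$ with $z+\gamma\sigma\in K$ is at least $(3/2)^m$. Now apply (2). □

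**Proof of Theorem 4.1.** We begin with part 1. If $d_{\mathcal F}(c\epsilon)=0$, any two members of $\mathcal F$ differ by less than $2c\epsilon$ at every point, and no labels are needed. Otherwise put $\gamma=4c\epsilon$, $d=8d_{\mathcal F}(c\epsilon)$ and $\mathcal G=\mathcal F-\mathcal F$. We may assume that $d$ is finite. By Lemma 4.1, $d_{\mathcal G}(\gamma)\le d$.

Let $P$ be uniform on the indices of the pool, and fix $f^*\in\mathcal F$ with $L(f^*)\le\mathrm{OPT}+\gamma$. The learner independently draws $\nu$ from Theorem 2.2 and $\nu_n$ from Theorem 2.1, with $n=\lceil d/\eta^2\rceil$, and asks for the labels at their atoms. As in [18], it finds a rough fit and then refines it.

*The rough fit.* Let $f_0\in\mathcal F$ minimize $\nu(|f-y|)$ to within $\gamma$. Then
$$
P(|f_0-f^*|)\le\nu(|f_0-f^*|)+C\gamma\le2\nu(|f^*-y|)+C\gamma.
$$
Since $\mathbf E\,\nu\le CP$, it follows that
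$$
\mathbf E\,P(|f_0-f^*|)\le C(L(f^*)+\gamma). \tag{10}
$$

*The refinement.* Condition on $f_0$. Put $e=y-f_0$ and
$$
\varphi_x(t)=|t-e(x)|-|t|-|e(x)|.
$$
The family $\varphi/2$ is admissible with envelope $|e|$, whose mean is $L(f_0)$. For $f\in\mathcal F$ and $u=f-f_0$ we have
$$
L(f)-L(f_0)=P(|u|)+P(\varphi(u)).
$$
The first term on the right needs no labels. So the learner can evaluate
$$
J(f)=P(|u|)+\nu_n(\varphi(u))+2\eta(P+\nu_n)(|u|).
$$
It outputs some $\hat f\in\mathcal F$ minimizing $J$ to within $\gamma$. Let
$$
\Delta=\sup_{u\in\mathcal G}\Big[\big|(P-\nu_n)(\varphi(u))\big|-2\eta(P+\nu_n)(|u|)\Big]+4\eta(P+\nu_n)(|f^*-f_0|).
$$
Then $\Delta\ge0$, and
$$
J(f)\ge L(f)-L(f_0)-\Delta\ \text{ for all }f\in\mathcal F,\qquad J(f^*)\le L(f^*)-L(f_0)+\Delta. \tag{11}
$$
Hence $L(\hat f)\le L(f^*)+2\Delta+\gamma$. Theorem 2.1 and the triangle inequality give
$$
\mathbf E[\Delta\mid f_0]\le C\gamma+C\eta\big(L(f^*)+P(|f_0-f^*|)\big). \tag{12}
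$$
With (10), this yields $\mathbf E\,L(\hat f)\le(1+C\eta)\mathrm{OPT}+C\gamma$. Rescaling $\eta$ and taking $c$ small proves the bound in expectation.

*High confidence.* Draw $t=O(\ln(2/\delta))$ independent copies of both samples, with $t$ odd. Let $R$ be four times the right side of (10). By the inequalities of Markov and Hoeffding, with probability at least $1-\delta/2$ a majority of the rough fits lie within $R$ of $f^*$ in $L_1(P)$. Choose as $f_0$ the fit whose median distance to the $t$ fits is least. It is within $2R$ of a majority of them, and so within $3R$ of $f^*$.

Likewise, with probability at least $1-\delta/2$, a majority of the second samples have $\Delta$ at most four times the right side of (12). The pointwise median of the $t$ functions $J$ then satisfies (11) with this bound in place of $\Delta$. The learner minimizes the median to within $\gamma$.

We turn to part 2. Let $S$ be a set of $d\ge1$ points that is $P_\gamma$-shattered with witness $s$, and let $0<\theta\le1$. The pool consists of $K$ copies of each point of $S$. Draw $\sigma\in\{\pm1\}^S$ uniformly. Independently label each copy of $x$ by $s(x)+\gamma\sigma_x$ with probability $(1+\theta)/2$, and by $s(x)-\gamma\sigma_x$ otherwise. By Lemma 2.1, $\mathbf E\,\mathrm{OPT}\le\gamma(1-\theta)$.

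Let $T$ be the transcript of a learner with $m\le d/(8\theta^2)$ queries, including its random bits. Each answer carries at most $\theta^2$ nats of information about $\sigma$. By the independence of the $\sigma_x$ and Pinsker's inequality,
$$
\sum_x\mathbf E\big(\mathbf E[\sigma_x\mid T]\big)^2\le2\sum_xI(\sigma_x;T)\le2I(\sigma;T)\le2m\theta^2\le d/4.
$$
So the average over $x$ of $\mathbf E\,|\mathbf E[\sigma_x\mid T]|$ is at most $1/2$. On an unqueried copy of $x$, every prediction has conditional expected loss at least $\gamma(1-\theta|\mathbf E[\sigma_x\mid T]|)$. Therefore
$$
\mathbf E\,L(\hat f)\ge\gamma(1-\theta/2)-\frac{\gamma m}{dK}.
$$
Letting $K\to\infty$, we see that the learner can succeed only if
$$
\gamma\theta/2-\eta\gamma(1-\theta)\le\epsilon.
$$
This fails for $\theta=\min(1,4\eta)$ and $\gamma=3\epsilon/\eta$. It also fails for $\theta=1$ and $\gamma=3\epsilon$, in which case $\mathrm{OPT}=0$. □

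For Theorem 4.2 we need a Gaussian version of Lemma 3.3. The *width* of a bounded set $B\subseteq\mathbb R^n$ is $\omega(B)=\mathbf E\sup_{v\in B}\langle g,v\rangle$, where $g$ is a standard Gaussian vector. We use the following bound on the Wills functional (see [24]):
$$
W(B):=(2\pi)^{-n/2}\int\sup_{v\in B}e^{-\|z-v\|_2^2/2}\,dz\le e^{\omega(B)}. \tag{13}
$$

**Lemma 4.2** *Let $H\subseteq\mathbb R^n$ be bounded, symmetric and convex. Suppose that it is covered by at most $e^k$ sets of width at most $\gamma n$, where $k\ge1$. Then (4) holds for some weights with $\sum_i\tau_i\le48k/\eta$.*

**Proof.** We may assume that $H$ is closed. Put $N(v)=\frac\eta4\|v\|_1+4\gamma n\|v\|_H$, which is infinite outside the span of $H$, and let
$$
\psi(z)=\min_v\big[\tfrac12\|z-v\|_2^2+N(v)\big].
$$
This Moreau envelope is even and continuously differentiable. If $v=v(z)$ is the minimizer, then $\nabla\psi(z)=z-v$ is a subgradient of $N$. Thus $\langle\nabla\psi,u\rangle\le N(u)$ for all $u$.

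Let $z$ have density proportional to $e^{-\psi}$, let $g$ be an independent standard Gaussian vector, and put $\xi=g+z=g+\nabla\psi(z)+v$. Define $\Phi$ as in Lemma 3.3, with $2N$ in place of $N/8$. Integrating by parts in $g$ and in $z$, we obtain, as in (6) and (7),
$$
\mathbf E\langle g,\bar\varphi(\xi)\rangle=\mathbf E\langle\nabla\psi(z),\bar\varphi(\xi)\rangle=\mathbf E\,\mathrm{div}\,\bar\varphi\le\mathbf E\,\mathrm{div}\,\bar u\le\mathbf E\,\bar N.
$$
Hence $\mathbf E\,\Phi(\xi)\le\sum_ir_i\mathbf E|v_i|+\kappa^{-1}\ln|H_0|$. If $\sigma$ is the sign vector of $g$, then $\mathbf E[\xi\mid\sigma]=\sqrt{2/\pi}\,\sigma$. Since $\sqrt{2/\pi}>1/2$, Jensen's inequality and the limit $\kappa\to\infty$ give (4) with $\tau_i=2\mathbf E|v_i|$.

It remains to bound $\mathbf E\,N(v)$. For each integer $j\ge1$, the set $\{N\le jk\}$ lies in $\frac{jk}{4\gamma n}H$. By (13) and subadditivity under unions, $W(\{N\le jk\})\le e^{k+jk/4}$. Also $\int e^{-\psi}\ge(2\pi)^{n/2}$. Splitting according to the value of $N(v)$ gives
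$$
\mathbf E\,e^{N(v)/2}\le\sum_{j\ge1}e^{-(j-1)k/2}\,e^{k+jk/4}\le4e^{3k/2}.
$$
Thus $\mathbf E\,N(v)\le6k$, and $\sum_i\tau_i\le48k/\eta$. □

**Proof of Theorem 4.2.** The lower bounds follow from Theorem 4.1, since $m_{\mathcal F}$ is nonincreasing in $\eta$.

Let $E(t)$ be the supremum, over finitely supported distributions $\mu$, of the logarithm of the $t$-covering number of $\mathcal F$ in $L_2(\mu)$. Put $R=\epsilon/\eta$ and $k=1+2E(R/4)$. Consider any set $H$ arising in the proof of Theorem 2.1 for $\mathcal G=\mathcal F-\mathcal F$. Since $q\ge1/2$, it splits into at most $e^k$ pieces of Euclidean radius at most $R\sqrt n$. By Dudley's entropy bound [14], stopped at scale $\epsilon$, each piece has width at most
$$
C\epsilon n+C\sqrt n\int_\epsilon^R\sqrt{E(ct)}\,dt.
$$
Suppose that
$$
n\ge\frac k{\eta^2}+\frac1{\epsilon^2}\Big(\int_\epsilon^R\sqrt{E(ct)}\,dt\Big)^2. \tag{14}
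$$
Using Lemma 4.2 in place of Lemma 3.3, we obtain Theorem 2.1 with right side $C\epsilon+C\eta P(r)$. The learner of Theorem 4.1 then achieves expected loss $(1+C\eta)\mathrm{OPT}+C\epsilon$ with $n+Cd_{\mathcal F}(c\epsilon)$ labels.

Mendelson and Vershynin [17] proved that $E(t)\le Cd_{\mathcal F}(ct)\ln(2/t)$ for $0<t<1$. In part 1 we have $R\le1/2$ and $\Lambda(\eta,\epsilon)\ge1/\eta^2$. For $\epsilon\le t\le R$, their bound gives
$$
E(ct)\le C\,\Lambda(\eta,c'\epsilon)\,(\epsilon/t)^2\ln(2/\epsilon)
$$
with another absolute constant $c'$. So the right side of (14) is at most $C\Lambda(\eta,c'\epsilon)\ln^3(2/\epsilon)$.

Rudelson and Vershynin [22] proved that $d_{\mathcal F}(t)=O(t^{-p})$ implies $E(t)=O(t^{-p})$. In part 2 the right side of (14) is therefore $O(R^{2-p}/\epsilon^2)=O(\eta^{p-2}\epsilon^{-p})$.

In both cases the bound also covers the cost of the rough fit. Rescaling $\eta$ and $\epsilon$ by a constant completes the proof. □

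We close with two consequences of Theorem 4.1.

**Corollary 4.1** *For every matrix $A\in\mathbb R^{M\times d}$ and $0<\eta\le1$, a nonadaptive learner reads $O(d/\eta^2)$ entries of any $y\in\mathbb R^M$ and outputs $\hat w$ with*
$$
\mathbf E\|A\hat w-y\|_1\le(1+\eta)\min_w\|Aw-y\|_1.
$$
*In the worst case over $A$, this number is optimal even for adaptive learners.*

**Proof.** A linear space of dimension $d$ has $P_\gamma$-dimension $d$ for every $\gamma$. For such a space, the terms $C\gamma$ in Theorems 2.1 and 2.2 disappear. To see this, replace $u$ by $Ku$, $\varphi_x(t)$ by $K\varphi_x(t/K)$ and $r$ by $Kr$, divide by $K$, and let $K\to\infty$. Both minimizations in the learner can be done exactly. The lower bound is part 2 of Theorem 4.1. □

**Corollary 4.2** *Let $\mathcal F$ be a convex class of $[0,1]$-valued functions satisfying the measurability conditions of [2], with $d_{\mathcal F}(c\epsilon)$ finite. Suppose that examples come from an unknown distribution on $X\times[0,1]$ and that labels are revealed only on request. Then finitely many examples and $C\,d_{\mathcal F}(c\epsilon)/\eta^2$ labels suffice to find $\hat f\in\mathcal F$ whose expected absolute error is at most $1+\eta$ times the infimum over $\mathcal F$, plus $\epsilon$.*

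**Proof.** Use a large random sample as the pool. The loss is 1-Lipschitz, so Lemmas 3.3 and 3.4 of [2] bound the expected uniform difference between empirical and true loss by $\epsilon/2$, once the pool is large enough. The expected optimum on the pool is at most the true optimum. Apply Theorem 4.1 with $\epsilon/2$. □

## 5 Conclusions and open problems

For convex classes under the absolute loss, the dimension at the scale of the accuracy measures the number of labels that a learner must buy. At any fixed approximation ratio above one, arbitrary label noise costs only constant factors in size and scale, and adaptive queries gain no more than that.

Several questions remain. Our learner is not computationally efficient: it uses a fixed point, a minimax argument and a nonconvex objective. We do not know whether Corollary 4.1 can be achieved in polynomial time.

Theorem 4.2 leaves logarithmic factors for irregular dimension profiles as $\eta\to0$. It would be interesting to find a quantity that determines $m_{\mathcal F}(\eta,\epsilon)$ up to constants in this regime as well.

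Finally, the refinement step uses the fact that $|f-y|-|f-f_0|$ is bounded by the residual of $f_0$. The square loss has no such property, and we leave open the corresponding characterization for that loss.
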